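# How Much Test-Time Feedback Can an Optimizer Remove? A Sharp Threshold and an Entropy Formula

Claude

*Autonomous unpublished manuscript*

**Abstract.** A policy trained on one-step predictions and deployed on its own outputs suffers *test-time feedback* (TTF). Zhang et al. (2026) propose to counter TTF through the optimizer alone, using *double preconditioning* (DoPr), and ask how far this can go. We answer this question for smooth deterministic nonlinear systems, which may be open-loop unstable.

Let the demonstrator have smoothness $\alpha>2$, and let its closed loop contract at rates $\lambda_1\le\dots\le\lambda_n$. If $\lambda_n<\alpha\lambda_1$, a number of demonstrations independent of the horizon $T$ suffices. If $\lambda_n>\alpha\lambda_1$, there are systems on which every offline learner needs exponentially many. For a demonstrator that is a random wide network, the worst-case number is $N=e^{(\mathfrak h+o(1))T}$, where

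$$\mathfrak h=\max_{0\le j\le n}\frac{\sum_{i\le j}(\lambda_n-\alpha\lambda_i)}{\alpha+j/2}.$$

The one exception is when only $j=1$ attains the maximum, and there we determine the exponent within a factor $5/6$. DoPr on the last layer attains our upper bounds in $O(\log NT)$ steps. Gradient descent can need $e^{(2\lambda_n-o(1))T}$ steps on either side of the threshold. It can fail with a validation loss exponentially smaller than the one at which DoPr succeeds.

## 1 Introduction

Optimizers are usually compared by validation loss. In sequential deployment, however, a model's errors change the inputs it sees next, and this loss can be a poor guide. Zhang et al. (2026) observed that preconditioning gradients by the inverse activation covariance improves rollouts, often without improving validation loss. Their theory consists of linear examples, a one-step feature-learning bound and an invariance principle. It gives no closed-loop guarantee for the optimizer.

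There are also limits on what any optimizer can do. Simchowitz et al. (2025) construct unstable systems on which every offline learner compounds its errors exponentially. They also show that behavior cloning works when all state distributions are well spread. A deterministic, stabilizing demonstrator falls between these cases. Its states may start with a smooth density, but feedback squeezes them into an exponentially thin set. This leads to the question:

> Given only such demonstrations, how much compounding error is forced by the data, and how much is caused by the optimizer?

**Contributions.** **First**, we find the part forced by the data. It is governed by the *anisotropy* of the demonstrator's contraction. The sample complexity jumps from constant to exponential when the ratio of the extreme rates crosses the smoothness, and above that point we compute its exponent (Theorems 1–3). For example, take $\alpha=5/2$. Rates $(1,1,2)$ need $O(1)$ demonstrations, while the more strongly contracting rates $(1,1,4)$ need $e^{(6/7+o(1))T}$.

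**Second**, we show that last-layer DoPr attains the upper bounds. It needs no knowledge of the dynamics or the rates, no injected noise and no derivative labels.

**Finally**, we show that the choice of optimizer matters even when data are plentiful. Every per-timestep training rule fails unless it is exponentially sensitive to its labels (Theorem 4). This rules out gradient descent, stable momentum methods, and smoothed sign and Muon updates in their stable range, for exponentially many steps.

**Notation.** The norm $\|g\|_{C^\alpha}$ is the maximum of the sup norms of the derivatives of order less than $\alpha$ and the $(\alpha-\lceil\alpha\rceil+1)$-Hölder constants of the highest of them. Singular values are ordered $\sigma_1\ge\dots\ge\sigma_n$. The map $\operatorname{msign}$ replaces nonzero singular values by $1$, and $\Sigma^+$ is the pseudoinverse. Constants $c,C>0$ never depend on $N$, $T$, $t$ or the learner.

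## 2 Test-Time Feedback in Nonlinear Systems

States $s_t\in\mathbb R^n$ and actions $a_t\in\mathbb R^m$ evolve by $s_{t+1}=f_t(s_t,a_t)$ for $0\le t<T$. The learner receives $N$ independent, noiseless trajectories of a deterministic demonstrator $\pi^\star=(\pi_t^\star)$. Write $F_t(s)=f_t(s,\pi_t^\star(s))$ and $F_{u:t}=F_{t-1}\circ\dots\circ F_u$.

**Assumption 2.1.** There are $L\ge1$ and rates $0\le\lambda_1\le\dots\le\lambda_n\le\lambda$ such that:

1. Each $f_t$ is $L$-Lipschitz in the action.
2. Each $F_t$ is a $C^2$ diffeomorphism of $\mathbb R^n$ with $\|D^2F_t\|\le L$. For all $s$, $i$ and $u<t$,
$$L^{-1}e^{-\lambda(t-u)}\le\sigma_i(DF_{u:t}(s))\le Le^{-\lambda_i(t-u)}.$$
3. The initial state has a $C^1$ density $p_0$ supported in $[-1,1]^n$, with $\int|\nabla p_0|\le L$.

Nothing is assumed about open-loop stability. The reader may think of $\lambda=\lambda_n$.

**Test-time error.** From a fresh common initial state, run the demonstrator to get $(s_t)$ and the learned policy to get $(\hat s_t,\hat a_t)$. Define

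$$\mathcal E=\mathbb E\min\Big\{1,\ \max_{t<T}\big(|\hat s_t-s_t|+|\hat a_t-\pi_t^\star(\hat s_t)|\big)\Big\},$$

$$\mathcal L_{\rm ideal}=\frac1T\sum_{t<T}\mathbb E\min\{1,|\hat a_t-\pi_t^\star(\hat s_t)|^2\},\qquad \mathcal L_{\rm val}=\frac1T\sum_{t<T}\mathbb E|\pi_t(s_t)-\pi_t^\star(s_t)|^2 .$$

Expectations include all training randomness. The loss $\mathcal L_{\rm ideal}$ is the on-policy loss of Zhang et al. (2026), clipped at $1$. The error $\mathcal E$ bounds it from above, and also controls the TTF shift in bounded-Lipschitz distance.

**Networks.** Fix $\alpha>2$ and a feature map $z$ from $\mathbb R^n$ to a separable Hilbert space, with $\|z\|_{C^\alpha}\le L$. It may be any smooth frozen network, of finite or infinite width. The learner fits one head per timestep, $\pi_t=W_tz$. We consider two kinds of demonstrator $\pi_t^\star=W_t^\star z$.

- A *bounded* demonstrator has $\|W_t^\star\|_{\rm op}\le L$.
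- A *random* demonstrator has heads with independent standard Gaussian entries. Its coordinates are thus independent Gaussian fields with kernel $\langle z(s),z(s')\rangle$. The closed loop $(F_t)$ and $p_0$ do not depend on the draw.

An example of the second kind is $f_t(s,a)=F_t(s)+B(a-\pi_t^\star(s))$. Here the demonstrator cancels a force field that the learner does not know.

**The optimizer.** For each $t$, let $z_i$ and $a^i$ be the features and actions in the data. Set $\widehat{\mathcal L}(W)=\frac1{2N}\sum_i|Wz_i-a^i|^2$ and $\widehat\Sigma=\frac1N\sum_iz_iz_i^\top$. We use full-batch DoPr-Muon without damping or momentum:

$$W^{(0)}=0,\qquad W^{(k)}=W^{(k-1)}-R\,2^{-k}\operatorname{msign}\big(\nabla\widehat{\mathcal L}(W^{(k-1)})\,\widehat\Sigma^+\big),\tag{DoPr}$$

where $R=\|\nabla\widehat{\mathcal L}(0)\widehat\Sigma^+\|_{\rm op}$.

> **Problem Statement.** How many demonstrations does the best offline learner need to make $\mathcal E$ small? Which optimizers of the one-step loss match it?

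## 3 The Limits of Offline Learning under Test-Time Feedback

Define

$$\mathfrak h=\max_{0\le j\le n}\frac{\sum_{i\le j}(\lambda-\alpha\lambda_i)}{\alpha+j/2},\qquad \mathfrak h_-=\max_{0\le j\le n}\frac{\sum_{i\le j}(\lambda-\alpha\lambda_i)}{\alpha+\max\{1,j/2\}}.$$

Both vanish exactly when $\lambda\le\alpha\lambda_1$. They are equal unless only $j=1$ attains the first maximum. In particular, they are equal if $(2\alpha+1)(\lambda-\alpha\lambda_2)\ge\lambda-\alpha\lambda_1$. In every case $\frac{2\alpha+1}{2\alpha+2}\mathfrak h\le\mathfrak h_-\le\mathfrak h$.

**Intuition.** At time $t$ the demonstrations fill roughly a box with sides $e^{-\lambda_it}$. They resolve it to the scale $r$ at which $N=\prod_i\max\{1,e^{-\lambda_it}/r\}$. The unresolved part of the policy has size $r^\alpha$ and acts as noise, which averages down to $r^\alpha/\sqrt N$. The feedback gain across the thinnest side changes the labels by only $e^{-\lambda t}$. Equating signal and noise gives $N=e^{\mathfrak ht}$.

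**A hard family.** Let $n\ge2$ and $\lambda=\lambda_n>0$, and let $\alpha>2$ be a non-integer. Write $s=(x,y)\in\mathbb R^{n-1}\times\mathbb R$. For a gain $\kappa\ge1$, the system $\mathsf H(\kappa)$ has scalar actions and dynamics

$$x_{t+1}=\operatorname{diag}(e^{-\lambda_1},\dots,e^{-\lambda_{n-1}})\,x_t,\qquad y_{t+1}=e^{-\lambda}y_t+\kappa\big(a_t-\pi_t^\star(s_t)\big).$$

The initial coordinates are independent, with a common even $C^1$ density supported in $[-1,1]$. The demonstrator is random. Its features are those of the infinitely wide cosine network

$$z(s)=(\cos\langle\omega,s\rangle,\sin\langle\omega,s\rangle)\in L^2(\nu;\mathbb R^2),\qquad \nu(d\omega)\propto(1+|\omega|^2)^{-\alpha-n/2}\,d\omega,$$

where $\nu$ is a probability measure. This is the Matérn kernel of order $\alpha$. The system meets all the conditions of Section 2, with $L$ depending on $\kappa$ but not on $T$.

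We say a learner **collapses**, with constant $c$, if

$$\mathbb P\Big(\max_{t<T}|\hat s_t-s_t|\ge1\Big)\ge1-e^{-cT}\qquad\text{and}\qquad\mathcal L_{\rm ideal}\ge c .$$

**Theorem 1 (Every learner).** *For each $\varepsilon\in(0,\mathfrak h_-)$ there are $\kappa$ and $c>0$ such that, for all large $T$, every learner given $N\le e^{(\mathfrak h_--\varepsilon)T}$ demonstrations collapses on $\mathsf H(\kappa)$. The learner may know everything except the heads $W_t^\star$. Its policy may be stochastic and history-dependent.*

An exponential lower bound also holds for fixed demonstrators in a Hölder ball.

**Corollary 3.1.** *Let $n\ge2$, $\alpha>2$ and $\lambda=\lambda_n>\alpha\lambda_1$. There are $L$ and $c>0$ such that the following holds for all large $T$. For every learner given $N\le e^{cT}$ demonstrations, some system satisfying Assumption 2.1 with $\max_t\|\pi_t^\star\|_{C^\alpha}\le L$ has $\mathcal E\ge1-e^{-cT}$.*

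## 4 Double Preconditioning Attains the Limit

### 4.1 Guarantees on Both Sides of the Threshold

**Theorem 2 (Entropy bound).** *Let Assumption 2.1 hold, with a bounded or random demonstrator. For each $\varepsilon>0$ there are $c,C>0$ such that, if $N\ge e^{(\mathfrak h+\varepsilon)T}$, then $k\ge4\log_2(NT)$ steps of (DoPr) give $\mathcal E\le Ce^{-cT}$.*

The exponent does not depend on $L$. When $\mathfrak h=\mathfrak h_-$, Theorem 1 shows that no change of loss, architecture, policy class or optimizer improves it over this class of systems.

**Theorem 3 (No dependence on the horizon).** *Let Assumption 2.1 hold with $\lambda<\alpha\lambda_1$. There are $c,C>0$ such that $\mathcal E\le CN^{-c}$ for all $N$ and $T$, in each of the following cases.*

1. *The demonstrator is bounded or random, and the learner runs $k\ge4\log_2(NT)$ steps of (DoPr).*
2. *The demonstrator is any policy with $\max_t\|\pi_t^\star\|_{C^\alpha}\le L$, and the learner returns any policy with $\max_t\|\pi_t\|_{C^\alpha}\le L$ that fits the data exactly.*

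The second case includes networks with trained features and with weights shared across time. Together with Corollary 3.1, it shows that $\lambda_n/\lambda_1=\alpha$ is the exact minimax threshold for Hölder demonstrators.

**An offline diagnostic.** Let $\mu_t$ be the law of $s_t$, and let $Q_t$ project onto the kernel of the time-$t$ activation covariance. The proofs control

$$\mathcal U_t=\mathbb E_{s\sim\mu_t}\Big[\|Q_tz(s)\|^2+\sum_{i\le n}\|Q_t\partial_iz(s)\|^2\Big].$$

This is the part of the activations and their input Jacobian that the covariance misses. It can be estimated from held-out states, without labels or a simulator. For (DoPr) with $k\ge4\log_2(NT)$ we prove

$$\mathcal E\le C\Big(T\sum_{t<T}\sqrt{\mathbb E\,\mathcal U_t}\Big)^{1/2}+C/N.\tag{1}$$

### 4.2 Stable Optimizers Do Not Attain It

Call a training rule **$A$-stable** if it has two properties. It computes $\pi_t$ from the time-$t$ data and independent randomness. With the states and the randomness fixed, two label vectors give policies satisfying

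$$\|\pi_t-\tilde\pi_t\|_{C^1}\le A\Big(\frac1N\sum_i|a^i-\tilde a^i|^2\Big)^{1/2}.$$

The architecture is arbitrary.

**Theorem 4 (Stable training gives unstable rollouts).** *Take any rates and smoothness allowed in the hard family. For each $\varepsilon>0$ there are $\kappa$ and $c>0$ such that, for all large $T$ and all $N\le e^{T/\varepsilon}$, every $A$-stable rule with $A\le e^{(\lambda-\varepsilon)T}$ collapses on $\mathsf H(\kappa)$.*

**Proposition 4.1.** *On $\mathsf H(\kappa)$, train each head from zero for $k$ steps, with hyperparameters that do not depend on the labels.*

1. *Updates $W\leftarrow W-\nabla\Phi_j(\nabla\widehat{\mathcal L}(W))$, where each $\Phi_j$ is convex with $1$-Lipschitz gradient, are $C\sqrt k$-stable.*
2. *Let $W^\circ$ be the least-squares head. Methods with output $W^\circ(I-q(\widehat\Sigma))$, where $\deg q\le k$, $q(0)=1$ and $|q|\le C$ on $[0,1]$, are $Ck$-stable.*
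3. *Gradient descent with unit step has $\mathcal L_{\rm val}\le N/k+CN^{-1/(n+2)}$.*

The first class contains gradient descent with steps at most $1$, and its clipped version. For $\eta\le\epsilon$, it also contains the entrywise update $\eta G/\sqrt{G^2+\epsilon^2}$ and the smoothed Muon update $\eta G(G^\top G+\epsilon^2I)^{-1/2}$, where $G$ is the gradient. For a suitable $\kappa$, all of these collapse whenever $k\le e^{(2\lambda-\varepsilon)T}$. The second class contains stable linear momentum methods, which collapse whenever $k\le e^{(\lambda-\varepsilon)T}$.

**Validation loss ranks the optimizers backwards.** Suppose $\lambda<\alpha\lambda_1$. Give gradient descent $N=\lceil e^{\lambda T/2}\rceil$ demonstrations and $N^2$ steps. For a suitable $\kappa$ it collapses, although $\mathcal L_{\rm val}\le Ce^{-cT}$. On the same system, DoPr makes $\mathcal E$ smaller than any given constant with $O(1)$ demonstrations and $O(\log T)$ steps. Its validation loss is at least $\mathbb E\|Q_0z(s_0)\|^2/T\ge c/T$, because the Matérn kernel is strictly positive definite.

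> **Key Takeaways**
> 1. Below the threshold, changing the optimizer can remove all dependence of the test-time error on the horizon.
> 2. Above it, exponentially many demonstrations can be necessary. DoPr has the optimal exponent whenever $\mathfrak h=\mathfrak h_-$.
> 3. The information needed for stability is carried by exponentially small variations in the labels, which validation loss barely registers.

## 5 Discussion

In this model, the optimizer free lunch that Zhang et al. (2026) ask about exists, and the contraction spectrum determines its extent.

The results have four limitations.

- When only $j=1$ attains the maximum, the exponent remains open within $[\frac{2\alpha+1}{2\alpha+2}\mathfrak h,\mathfrak h]$. This includes $n=2$ above the threshold.
- Labels and arithmetic are exact, and the pseudoinverse is undamped.
- The optimizer guarantees concern the last layer. Theorem 4 does not cover unsmoothed Adam or Muon, or step sizes beyond the stable range.
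- The lower bounds use an independent force field at each timestep, and a gain $\kappa$ that depends on $\varepsilon$. The matching exponent is proved for random demonstrators. For Hölder balls we prove only the threshold.

## A Extended Related Work

**Compounding error.** Ross and Bagnell (2010) and Foster et al. (2024) bound rollout error through losses that cannot generally be made small for deterministic continuous actions. The closest work is Simchowitz et al. (2025), whose unstable lower bound already hides the stabilizing feedback from the learner. We determine when that feedback stays hidden although every state distribution has a density. Zhang et al. (2025) avoid compounding by action chunking on open-loop stable systems, or by injecting noise into the demonstrations. Pfrommer et al. (2022) show that matching the demonstrator's derivatives suffices, and Lemma B.5 is a version of their argument.

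**Preconditioning and stability.** Activation preconditioning goes back to KFAC (Martens and Grosse, 2015; see also Benzing, 2022). Du and Su (2026) derived DoPr-Muon independently. The singular-value dynamics used in Lemma B.6 are standard for Muon on isotropic quadratics (Gonon et al., 2026). Proposition 4.1 adapts the stability arguments of Hardt et al. (2016) and Chen et al. (2018). Its first class of updates is the dual preconditioning of Maddison et al. (2021).

**Tools from dynamics and approximation.** Comparing smoothness with a ratio of contraction rates is classical in normal form theory (Sternberg, 1957). Our density estimate is in the style of Lasota and Yorke (1973), and our covering argument is that of Douady and Oesterlé (1980). We also use the head–tail splitting of Krieg and Ullrich (2021), the determinant potential from linear bandits (Abbasi-Yadkori et al., 2011), and negative moments of a two-point motion (Baxendale and Stroock, 1988).

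## B Proofs of the Upper Bounds

Let $S_t=F_{0:t}([-1,1]^n)$, which has diameter at most $Ce^{-\lambda_1t}$. Put $J_t=(1+t)e^{\lambda t}$. Let $s^1,\dots,s^N$ be the time-$t$ training states and $\hat\mu_t$ their empirical law. Let $D_0$ be the number of monomials in $n$ variables of degree less than $\alpha$.

We use three standard facts.

- **(F1)** Let $Y_i$ be i.i.d. with $\|Y\|^2\le D$ and $\|\mathbb EYY^\top\|_{\rm op}\le1$. If $N\ge2$ and $CD\log N<N$, then $\mathbb E\|\frac1N\sum_iY_iY_i^\top\|_{\rm op}\le2$ (Rudelson and Vershynin, 2007, Theorem 3.1). The bound is dimension-free, so it extends to Hilbert spaces by finite-dimensional projection.
- **(F2)** Over a class of sets of VC dimension $D$, $\mathbb E\sup|\mu_t-\hat\mu_t|\le C\sqrt{D/N}$ (Vershynin, 2018, Section 8.3).
- **(F3)** The Wasserstein distance satisfies $\mathbb E\,\mathsf W_1(\mu_t,\hat\mu_t)\le CN^{-1/(n+2)}$. Indeed, a grid of mesh $\rho$ bounds it by $C(\rho+\sqrt{\rho^{-n}/N})$.

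### B.1 Geometry of the Demonstrations

**Lemma B.1.** *Let $g\in C^2$ have $|g|$, $|\nabla g|$ and $\|D^2g\|$ at most $C$ on $S_t$. For every $\eta>0$,*

$$\int_{|g|<\eta}|\nabla g|^2d\mu_t\le C\eta J_t,\qquad\int(g^2+|\nabla g|^2)\,d\mu_t\le C\mu_t(|g|\ge\eta)+C\eta J_t.$$

*Proof.* The law $\mu_t$ has a compactly supported $C^1$ density $p_t$. Where it is positive, writing $s_u=F_{u:t}^{-1}(s)$, we have

$$\log p_t(s)=\log p_0(s_0)-\sum_{u<t}\log|\det DF_u(s_u)|.$$

Each $\log|\det DF_u|$ is $C$-Lipschitz, and $\|\partial s_u/\partial s\|\le Le^{\lambda t}$. Where $p_t$ vanishes, so does its gradient. Hence $\int|\nabla p_t|\le CJ_t$.

Let $g_\eta$ be $g$ clipped to $[-\eta,\eta]$. Integration by parts gives

$$\int_{|g|<\eta}|\nabla g|^2p_t=\int\langle\nabla g_\eta,\nabla g\rangle p_t=-\int g_\eta\big(p_t\operatorname{tr}D^2g+\langle\nabla g,\nabla p_t\rangle\big)\le C\eta J_t.$$

The second bound follows by splitting the integral at $|g|=\eta$. ∎

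**Lemma B.2.** *Let $\beta\ge0$, $\varepsilon>0$ and $H(\beta)=\sum_i(\beta-\lambda_i)_+$. Then $S_t$ is covered by $Ce^{(H(\beta)+\varepsilon)t}$ balls of radius $e^{-\beta t}$.*

*Proof.* Fix a block length $\tau$. The maps $F_{u:u+\tau}$ have uniformly bounded second derivatives. So there is $\rho_0\in(0,1]$ such that each maps a ball of radius $\rho\le\rho_0$ into a rotated box with half-sides $\rho(Le^{-\lambda_i\tau}+e^{-\beta\tau})$.

This box is covered by $C_*e^{\tau H(\beta)}$ balls of radius $\rho e^{-\beta\tau}$, where $C_*$ depends only on $n$ and $L$. Choose $\tau$ with $C_*\le e^{\varepsilon\tau}$. Cover the initial cube by balls of radius $\rho_0$ and iterate $\lfloor t/\tau\rfloor$ times. The remaining steps form an $L$-Lipschitz map, and a final subdivision costs a constant factor. ∎

### B.2 Functions That Vanish on the Data

For a class $\mathcal F$, define

$$\zeta_t(\mathcal F)=\sup\Big\{\int(g^2+|\nabla g|^2)\,d\mu_t:\ g\in\mathcal F,\ g(s^1)=\dots=g(s^N)=0\Big\}.$$

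Let $\mathcal F_\alpha$ be the unit ball of $C^\alpha$. Let $\mathcal F_z=\{\langle w,z\rangle:\|w\|\le1\}$, which is contained in $L\mathcal F_\alpha$.

**Proposition B.3.** *If $N\ge e^{(\mathfrak h+\varepsilon)T}$, then $\mathbb E\zeta_t(\mathcal F_z)\le Ce^{-cT}$ for all $t<T$.*

*Proof.* We may assume $T$ is large. Since $\mathfrak h\le2\lambda$, the number $\beta=(\lambda-\mathfrak h/2)/\alpha$ is nonnegative. By the definition of $\mathfrak h$,

$$H(\beta)=\max_j\frac1\alpha\Big(\sum_{i\le j}(\lambda-\alpha\lambda_i)-\frac{j\mathfrak h}2\Big)\le\mathfrak h .$$

Put $r=e^{-\beta t}$ and $D=\lceil e^{(\mathfrak h+\varepsilon/2)T}\rceil$. By Lemma B.2, at most $D/D_0$ balls of radius $r$ cover $S_t$. The Taylor coefficients of $z$ at their centers span a space of dimension at most $D$. On $S_t$, the distance from $z(s)$ to this space is at most $Cr^\alpha$.

The second-moment operator of the residual therefore has trace at most $Cr^{2\alpha}$. Add its top $D$ eigenvectors to obtain a space $V$ of dimension at most $2D$. Split $z=z^0+z^1$ along $V\oplus V^\perp$. With $\gamma=Cr^{2\alpha}/D$,

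$$\|z^1\|^2\le D\gamma\ \text{ on }S_t,\qquad\|\mathbb E_{\mu_t}z^1z^{1\top}\|_{\rm op}\le\gamma .$$

By (F1), $\mathbb E\|\mathbb E_{\hat\mu_t}z^1z^{1\top}\|_{\rm op}\le2\gamma$.

Let $g\in\mathcal F_z$ vanish on the data, and split $g=g^0+g^1$ accordingly. On the data, $|g^0|=|g^1|$. Thus

$$\mu_t(|g|\ge\eta)\le\mu_t(|g^1|\ge\tfrac\eta2)+\hat\mu_t(|g^1|\ge\tfrac\eta2)+(\mu_t-\hat\mu_t)(|g^0|\ge\tfrac\eta2).$$

The sets in the last term are preimages of unions of two halfspaces in $V$, so their VC dimension is $O(D)$. By Markov's inequality and (F2), the supremum over $g$ has expectation at most $12\gamma/\eta^2+C\sqrt{D/N}$. Lemma B.1 with $\eta=(\gamma/J_t)^{1/3}$ gives

$$\mathbb E\zeta_t(\mathcal F_z)\le C(J_t^2r^{2\alpha}/D)^{1/3}+C\sqrt{D/N}.$$

Since $J_t^2r^{2\alpha}=(1+t)^2e^{\mathfrak ht}$, both terms are exponentially small in $T$. ∎

**Proposition B.4.** *If $\lambda<\alpha\lambda_1$, there is $N_0$ such that $\mathbb E\zeta_t(\mathcal F_\alpha)\le CN^{-c}e^{-ct}$ for all $N\ge N_0$ and all $t$.*

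*Proof.* Put

$$c_0=\min\{\lambda_1/2,(\alpha\lambda_1-\lambda)/5\},\qquad\theta=e^{-c_0t},\qquad\eta=e^{-\alpha\lambda_1t}.$$

Fix an integer $N_0>D_0\alpha\lambda_1/c_0$. We first show $\mathbb E\zeta_t\le C\theta$, for which we may assume $t$ is large.

Fix $s_*\in S_t$. Let $\phi(s)\in\mathbb R^{D_0}$ list the monomials of degree less than $\alpha$ in $s-s_*$, and set

$$V_i=I+\eta^{-2}\sum_{l\le i}\phi(s^l)\phi(s^l)^\top.$$

Call $i$ *open* if some polynomial $P=\langle w,\phi\rangle$ has $w^\top V_iw\le1$ and $|\nabla P(s_*)|\ge\theta$. If $i$ is open, so is every smaller index.

Condition on the first $i$ states, suppose $i$ is open, and choose such a $P$. Since $|w|\le1$, we have $|\nabla P|\ge\theta-Ce^{-\lambda_1t}\ge\theta/2$ on $S_t$. Lemma B.1 gives

$$\mu_t(|P|<\eta/\theta)\le C\eta J_t/\theta^3\le C\theta.$$

If $|P(s^{i+1})|\ge\eta/\theta$, then Cauchy–Schwarz gives $\phi(s^{i+1})^\top V_i^{-1}\phi(s^{i+1})\ge\eta^2/\theta^2$. In that case $\det V_{i+1}\ge\theta^{-2}\det V_i$.

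This growth cannot occur at all of the first $N_0$ steps, since for large $t$

$$\det V_{N_0}\le(CN_0\eta^{-2})^{D_0}<\theta^{-2N_0}.$$

Hence $N_0$ is open with probability at most $CN_0\theta$.

Suppose $N_0$ is not open, and let $g\in\mathcal F_\alpha$ vanish on the data. Its Taylor polynomial $\langle w,\phi\rangle$ at $s_*$ has $|w|\le C$ and is at most $C\eta$ in absolute value on the data. So $w^\top V_{N_0}w\le CN_0$, and rescaling $w$ gives $|\nabla g(s_*)|\le C\sqrt{N_0}\,\theta$. The diameter bound then gives $|g|+|\nabla g|\le C\theta$ on $S_t$. This proves $\mathbb E\zeta_t\le C\theta$.

For the dependence on $N$, any $g\in\mathcal F_\alpha$ vanishing on the data has $\int|g|\,d\mu_t\le C\,\mathsf W_1(\mu_t,\hat\mu_t)$. Markov's inequality, (F3) and Lemma B.1 at level $N^{-1/(2n+4)}$ give $\mathbb E\zeta_t\le CJ_tN^{-1/(2n+4)}$. Take a weighted geometric mean of the two bounds, with small weight on the second. ∎

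### B.3 From Training Data to Rollouts

Let $\Delta_t=\pi_t-\pi_t^\star$. Along the demonstrator's test trajectory, set

$$b_t=|\Delta_t(s_t)|+\|D\Delta_t(s_t)\|,\qquad M_t=1+\sup_{|s-s_t|\le1}\|D^2\Delta_t(s)\|.$$

**Lemma B.5.** *Suppose $\mathbb EM_t\le C$ for all $t$. Take weights $w_t=1$, or, if $\lambda_1>0$, weights $w_t=(1+t)^2$. Then*

$$\mathcal E\le C\Big(\sum_{t<T}w_t\,\mathbb Eb_t\Big)^{1/2}\Big(\sum_{t<T}w_t^{-1}\Big)^{1/2}.$$

*Proof.* Put $\delta_t=\hat s_t-s_t$. While $|\delta_t|\le1$, Taylor's theorem gives

$$|\Delta_t(\hat s_t)|\le b_t+M_t|\delta_t|^2,\qquad|\delta_{t+1}-DF_t(s_t)\delta_t|\le2L(b_t+M_t|\delta_t|^2).$$

Let $B=\sum_tw_tb_t$ and $M=\sum_tM_t/w_t\ge1$. Unroll the recursion from $\delta_0=0$, and use $w_{t+1}e^{-\lambda_1(t-u)}\le Cw_u$ for $u\le t$. For some $C_0\ge1$,

$$w_{t+1}|\delta_{t+1}|\le C_0\Big(B+M\max_{u\le t}(w_u|\delta_u|)^2\Big).$$

If $4C_0^2BM\le1$, induction gives $w_t|\delta_t|\le2C_0B\le1$ and $|\Delta_t(\hat s_t)|\le2B$ for all $t$. So the random variable defining $\mathcal E$ is always at most $C\min\{1,BM\}\le C\sqrt{BM}$. Apply Cauchy–Schwarz. ∎

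**Lemma B.6.** *After $k\ge4\log_2(NT)$ steps of (DoPr),*

$$\mathbb EM_t\le C,\qquad\mathbb Eb_t\le C\sqrt{\mathbb E\,\mathcal U_t}+CN^{-3}T^{-4}.$$

*Moreover, $\mathcal U_t\le C\zeta_t(\mathcal F_z)^{2/(n+2)}$.*

*Proof.* Let $W^\circ=W_t^\star(I-Q_t)$. The gradient is $(W-W^\circ)\widehat\Sigma$. The rows of the iterates stay in the range of $\widehat\Sigma$, so the preconditioned gradient is $W-W^\circ$ and $R=\|W^\circ\|_{\rm op}$.

Step $k$ replaces each nonzero singular value $\sigma$ of $W-W^\circ$ by $|\sigma-R2^{-k}|$. By induction, $X=W^{(k)}-W^\circ$ has $\|X\|_{\rm op}\le R2^{-k}$. For both kinds of demonstrator $\mathbb ER^2\le L^2+mN$. Hence $\mathbb E\|X\|_{\rm op}\le CN^{-3}T^{-4}$.

The identity $\Delta_t=-W_t^\star Q_tz+Xz$ now gives the bound on $\mathbb Eb_t$. In the random case this uses the independence of the heads from all demonstrator states.

The bound on $\mathbb EM_t$ is immediate for bounded demonstrators. For random ones, condition on the states. The second derivatives of the Gaussian field $W_t^\star Q_tz$ have variance at most $C$, and their increments have standard deviation at most $C|s-s'|^{\min\{1,\alpha-2\}}$. Dudley's entropy bound (Vershynin, 2018, Section 8.1) bounds their expected supremum on a unit ball by $C$.

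Finally, let $\Gamma=\mathbb E_{\mu_t}[zz^\top+\sum_i\partial_iz\,\partial_iz^\top]$. Then $\mathcal U_t$ is the trace of $Q_t\Gamma Q_t$, and $\zeta_t(\mathcal F_z)$ is its top eigenvalue. For $\rho\le1$, the values of $z$ and $\partial_iz$ on a $\rho$-net of $S_t$ span a space of dimension $K\le C\rho^{-n}$. This space approximates all their values on $S_t$ within $C\rho$.

So the eigenvalues of $\Gamma$ after the $K$th sum to at most $C\rho^2$. The same holds for $Q_t\Gamma Q_t$ by the min-max principle. Thus $\mathcal U_t\le C(\rho^{-n}\zeta_t+\rho^2)$, and we optimize over $\rho$. ∎

**Proof of Theorems 2 and 3.** Lemmas B.5 and B.6 with $w_t=1$ give (1). Proposition B.3, Lemma B.6 and Jensen's inequality give $\mathbb E\,\mathcal U_t\le Ce^{-cT}$. Since $N\ge e^{\varepsilon T}$, Theorem 2 follows.

For Theorem 3 we may assume $N\ge N_0$, and we note that $\lambda_1>0$. In the first case, Proposition B.4 and Lemma B.6 give

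$$\mathbb Eb_t\le CN^{-c}e^{-ct}+CN^{-3}T^{-4}.$$

In the second case, each coordinate of $\Delta_t/(2L)$ lies in $\mathcal F_\alpha$ and vanishes on the data. The test state is independent of the policy, so $\mathbb Eb_t\le C\sqrt{\mathbb E\zeta_t(\mathcal F_\alpha)}$, and also $M_t\le C$. In both cases, apply Lemma B.5 with $w_t=(1+t)^2$. ∎

## C Proofs of the Lower Bounds

In this appendix, constants denoted $C$ do not depend on $\kappa$.

### C.1 Hiding the Feedback Gain

The Matérn features have $\|z(s)\|=1$. They belong to $C^\alpha$ because $\int|\omega|^{2\lfloor\alpha\rfloor}d\nu<\infty$ and

$$\int|\omega|^{2\lfloor\alpha\rfloor}\min\{1,|\omega|^2\rho^2\}\,d\nu\le C\rho^{2(\alpha-\lfloor\alpha\rfloor)}.$$

The functions $g=\langle w,z\rangle$ form the Sobolev space $H^{\alpha+n/2}(\mathbb R^n)$. Write $\|g\|$ for the least norm of such a $w$. It is a constant multiple of the Sobolev norm. Let $g$ be smooth and supported in $[-2,2]^n$. For $r\le1$, Fourier scaling gives

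$$\|g((\cdot-s)/r)\|\le Cr^{-\alpha}\|g\|_{C^{\lceil\alpha+n/2\rceil}}.\tag{2}$$

Fix a smooth compactly supported $g_0$ with $g_0(x,y)=y$ on $[-3,3]^n$. The training states $(x^i,y^i)$ at time $t$ have $|y^i|\le e^{-\lambda t}$. The test coordinate $x_t$ does not depend on any action.

**Lemma C.1.** *Let $0<h<\mathfrak h_-$ and $N\le e^{ht}$. With probability at least $1-Ce^{-ct}$ over the training states and $x_t$, there is a function $g_t$ with $\|g_t\|\le C$ that vanishes at all time-$t$ training states and satisfies $g_t(x_t,y)=y$ for $|y|\le3$.*

*Proof.* Let $j$ attain the maximum in $\mathfrak h_-$. Then $1\le j\le n-1$, since $\lambda-\alpha\lambda_n<0$. Choose $0<p<\min\{j,2\}$ such that

$$h':=\frac{\sum_{i\le j}(\lambda-\alpha\lambda_i)}{\alpha+j/p}>h.$$

Put $\beta=(h'+\sum_{i\le j}\lambda_i)/j$ and $r=e^{-\beta t}$. Then $\alpha\beta=\lambda-h'/p$, so $e^{-\lambda t}\le r\le1$. The density of the first $j$ coordinates gives, for all $x$ and $\rho>0$,

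$$\mathbb P(|x^i-x|\le\rho)\le C\rho^je^{t\sum_{l\le j}\lambda_l}=C(\rho/r)^je^{-h't}.\tag{3}$$

Let $\psi$ be smooth and supported in the unit ball, with $\psi(0)=1$. Let $\chi$ be smooth, supported in $[-2,2]$, and equal to $1$ on $[-1,1]$. With $\rho_{il}=|x^i-x^l|$, define

$$\ell_i(x,y)=\psi\Big(\frac{x-x^i}r\Big)\chi\Big(\frac yr\Big)\prod_{l\ne i:\ \rho_{il}<r}\frac{\langle x-x^l,x^i-x^l\rangle}{\rho_{il}^2}.$$

This function equals $1$ at the $i$th training state and $0$ at the others. It depends only on the $x$-coordinates of the data.

After rescaling by $r$, each linear factor is bounded, with its derivatives, by $Cr/\rho_{il}$ on the support. By (2),

$$\|\ell_i\|\le Cr^{-\alpha}\prod_{l\ne i:\ \rho_{il}<r}\frac{Cr}{\rho_{il}}.$$

Condition on $x^i$ and use independence, (3) and $p<j$. This gives

$$\mathbb E\|\ell_i\|^p\le Cr^{-\alpha p}(1+Ce^{-h't})^N\le Cr^{-\alpha p}.$$

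Let $v=\sum_iy^i\ell_i$. Given the $x$-coordinates, the $y^i$ are independent and centered, so the conditional mean of $\|v\|^2$ is at most $e^{-2\lambda t}\sum_i\|\ell_i\|^2$. Since $p\le2$,

$$\mathbb E\|v\|^p\le e^{-p\lambda t}\sum_i\mathbb E\|\ell_i\|^p\le CNe^{-p\lambda t}r^{-\alpha p}=CNe^{-h't}.$$

Apply Markov's inequality and (3). Outside an event of probability $Ce^{-(h'-h)t}$, we have $\|v\|\le1$ and $\min_i|x^i-x_t|\ge r$. The latter implies $v(x_t,\cdot)=0$. Take $g_t=g_0-v$. ∎

### C.2 Proof of Theorems 1 and 4

Let $t_0=\lceil(1-2\delta)T\rceil$, for a small $\delta\in(0,1/4)$ chosen as follows.

- For Theorem 1, put $h=\mathfrak h_--\varepsilon/2$ and require $h(1-2\delta)\ge\mathfrak h_--\varepsilon$.
- For Theorem 4, require $2\delta\lambda<\varepsilon$. Then $Ae^{-\lambda t_0}\le1/4$ for large $T$.

Let $\mathsf G$ be the event that $x_{t_0-1}$ is at distance at least $e^{-C_1T}$ from the $x$-coordinates of all training states at that time. For Theorem 1, also include in $\mathsf G$ the conclusion of Lemma C.1 for every $t_0\le t<T$.

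The first state coordinate has density at most $Ce^{\lambda T}$, and $N\le e^{CT}$. So for large $C_1$ we have $\mathbb P(\mathsf G)\ge1-Ce^{-cT}$. The event $\mathsf G$ does not depend on the heads.

**Step 1: two rollouts.** Run the learned policy twice, with the same initial state, data and learner randomness. In the second run, replace $W^\star_{t_0-1}Q_{t_0-1}$ by an independent copy. This part of the head does not affect the data. The two runs are therefore conditionally i.i.d. given all other randomness.

Write their states as $(x_t,y_t)$ and $(x_t,y_t')$, and let $d_t=\min\{1,|y_t-y_t'|\}$.

At time $t_0-1$ the runs share a state $\hat s$ and an action. So $y_{t_0}-y_{t_0}'$ is conditionally Gaussian, with variance $2\kappa^2\|Q_{t_0-1}z(\hat s)\|^2$.

On $\mathsf G$, a bump of height $1$ and radius $e^{-C_1T}$ at $\hat s$ vanishes on the data. By (2), its norm is at most $Ce^{\alpha C_1T}$. Cauchy–Schwarz gives $\|Q_{t_0-1}z(\hat s)\|\ge e^{-\alpha C_1T}/C$. Hence

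$$\mathbb E[\mathbf 1_{\mathsf G}\,d_{t_0}^{-1/2}]\le e^{C_2T},\tag{4}$$

with $C_2$ independent of $\kappa$.

**Step 2: anti-concentration.** Fix $t\ge t_0$. Let $\mathcal G_t$ be generated by the training states, the initial state, the learner's randomness and all heads before time $t$, including the resampled one. For Theorem 1, also include all labels. In both cases $y_t$ and $y_t'$ are $\mathcal G_t$-measurable.

Let $Z_t$ be the difference between the action errors $\hat a_t-\pi_t^\star(\hat s_t)$ of the two runs. We claim that, on $\mathsf G$,

$$Z_t\text{ has conditional density at most }C/d_t\text{ given }\mathcal G_t.\tag{5}$$

Choose a $\mathcal G_t$-measurable function $g$ with $\|g\|\le C$ and $|g(x_t,y_t)-g(x_t,y_t')|\ge d_t$, as follows.

- If $|y_t|,|y_t'|\le3$, take $g_t$ for Theorem 1 and $g_0$ for Theorem 4.
- Otherwise, say $|y_t|>3$. If $|y_t-y_t'|\le1$, take $y-y_t$ times a cutoff that equals $1$ on the unit ball around $(x_t,y_t)$ and is supported in the ball of radius $2$. If $|y_t-y_t'|>1$, take a bump of height $1$ supported in that unit ball.

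The functions in the second item vanish on $[-1,1]^n$, and hence on the data.

Decompose $\pi_t^\star=\xi g/\|g\|+\pi^\perp$ along the direction of $g$. Conditionally on $\mathcal G_t$ and $\pi^\perp$, the coefficient $\xi$ is standard Gaussian. For Theorem 1 this holds because $g$ vanishes on the data. For Theorem 4 it holds because $W_t^\star$ is independent of $\mathcal G_t$.

Changing $\xi$ by $u$ changes the difference of the demonstrator's two actions by at least $d_t|u|/\|g\|$. In Theorem 1, the learner's actions do not change. In Theorem 4, each label changes by at most $e^{-\lambda t}|u|/\|g\|$. The difference of the learner's two actions then changes by at most

$$2d_t\,Ae^{-\lambda t}\frac{|u|}{\|g\|}\le\frac{d_t|u|}{2\|g\|}.$$

In both cases, the map $\xi\mapsto Z_t$ multiplies all distances by at least $d_t/C$. This proves (5).

**Step 3: the rollouts separate.** A random variable with density at most $K$ has negative half-moment at most $C\sqrt K$. Since $y_{t+1}-y_{t+1}'=e^{-\lambda}(y_t-y_t')+\kappa Z_t$, on $\mathsf G$ we get

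$$\mathbb E\big[|y_{t+1}-y_{t+1}'|^{-1/2}\mid\mathcal G_t\big]\le C\kappa^{-1/2}d_t^{-1/2}.\tag{6}$$

While both runs satisfy $|y|\le3$, we have $d_t\ge|y_t-y_t'|/6$. Iterate (6) with the indicator of this event, start from (4), and use $d_t^{-1/2}\ge1$. For a large enough constant $\kappa$,

$$\mathbb P(\mathsf G,\ |y_t|,|y_t'|\le3\text{ for }t_0\le t<T)\le e^{C_2T}(C\kappa^{-1/2})^{T-1-t_0}\le16^{-T}.$$

The runs are conditionally i.i.d., so Jensen's inequality gives

$$\mathbb P(\mathsf G,\ |y_t|\le3\text{ for }t_0\le t<T)\le4^{-T}.\tag{7}$$

The demonstrator stays in $[-1,1]^n$. This proves the first condition for collapse.

For the second, let $V_t=\mathbb E[\mathbf 1_{\mathsf G}d_t^{-1/2}]$. By (6), $V_{t+1}\le1+C\kappa^{-1/2}V_t$. With (4) and large $\kappa$, this gives $V_t\le3$ for $(1-\delta)T\le t<T$.

For these $t$, (5) yields $\mathbb E[\mathbf 1_{\mathsf G}|Z_t|^{-1/2}]\le C$. So $|Z_t|\ge c$ with probability at least $1/2$. By symmetry, each run has action error at least $c/2$ with probability at least $1/4$. Summing over $t$ gives $\mathcal L_{\rm ideal}\ge c'\delta$. ∎

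### C.3 Proof of Corollary 3.1

Choose a non-integer $\alpha'>\alpha$ with $\alpha'\lambda_1<\lambda$. Use the system of Theorem 1 with smoothness $\alpha'$, and with $\varepsilon$ equal to half its exponent.

Multiply each $\pi_t^\star$ by a smooth compactly supported cutoff equal to $1$ on $[-3,3]^n$, and define the plant with the modified demonstrator. The data are unchanged, and so is any rollout until it leaves that cube.

By Kolmogorov's continuity criterion, the modified fields have finite $C^\alpha$ norm almost surely. Choose $L$ large enough for Assumption 2.1, and so that each norm is at most $L$ with probability at least $1/2$. Condition on this event at all $T$ times.

Conditioning leaves $\mathbb P(\mathsf G)$ unchanged and multiplies any probability by at most $2^T$. By (7), the rollout stays in the cube with probability at most $Ce^{-cT}+2^{-T}$. Some fixed draw of the heads satisfies the same bound. ∎

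### C.4 Proof of Proposition 4.1

Here $\|\widehat\Sigma\|_{\rm op}\le1$. Write $\|X\|_\Sigma=\|X\widehat\Sigma^{1/2}\|$. Take two label vectors at root-mean-square distance $\rho$. Their least-squares heads satisfy $\|W^\circ-\tilde W^\circ\|_\Sigma\le\rho$. Since $\|z\|_{C^1}\le C$, it suffices to bound the distance between the trained heads.

**Part 1.** Let $X_j=(W^{(j)}-W^\circ)-(\tilde W^{(j)}-\tilde W^\circ)$ and $Y_j=X_j-X_{j+1}$. The two gradients differ by $X_j\widehat\Sigma$. The gradient of a convex $1$-smooth function is co-coercive, so $\langle X_j\widehat\Sigma,Y_j\rangle\ge\|Y_j\|^2$. Therefore

$$\|X_{j+1}\|_\Sigma^2=\|X_j\|_\Sigma^2-2\langle X_j\widehat\Sigma,Y_j\rangle+\|Y_j\|_\Sigma^2\le\|X_j\|_\Sigma^2-\|Y_j\|^2.$$

Hence $\sum_j\|Y_j\|^2\le\rho^2$, and $\|W^{(k)}-\tilde W^{(k)}\|\le\sum_{j<k}\|Y_j\|\le\sqrt k\,\rho$.

**Part 2.** Markov's polynomial inequality gives $|q'|\le Ck^2$ on $[0,1]$. Thus $|1-q(u)|\le C\min\{1,k^2u\}\le Ck\sqrt u$ there. The trained heads differ by at most $Ck\rho$.

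**Part 3.** Averaged over the head, the squared error at $s$ is $\|(I-\widehat\Sigma)^kz(s)\|^2$. This function of $s$ is $C$-Lipschitz. Its mean over the training states is $\operatorname{tr}[\widehat\Sigma(I-\widehat\Sigma)^{2k}]$. That trace is at most $N/k$, since $\widehat\Sigma$ has rank at most $N$ and $u(1-u)^{2k}\le1/k$ on $[0,1]$. Apply (F3). ∎
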